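# Acceleration without Learning Rates and without Convexity Through Coin Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

The COCOB algorithm of Orabona and Tommasi minimizes weakly-quasi-convex functions with no learning rates, given only a bound on each coordinate of the stochastic gradients. On smooth functions, its best refinements compete with gradient descent run with the best per-coordinate learning rates, so the smoothness term of their error decays as $T^{-1}$. We give a coin-betting algorithm that retains the guarantee of COCOB up to logarithmic factors and makes this term decay as $T^{-3/2}$. It does not need the smoothness constants, the noise levels, the distance to the minimizer, or the quasi-convexity parameter. We also prove that no randomized algorithm can improve the exponent $3/2$ while keeping the other terms, even on star-convex functions. On convex functions the same algorithm attains the exponent $2$.

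## 1 Introduction

The coordinates of a large optimization problem can differ widely in scale, curvature and noise. Each would ideally have its own learning rate, and there are too many to tune. Orabona and Tommasi (2017) avoid the tuning by assigning a gambler to each coordinate.

Let $F$ be $\tau$-weakly-quasi-convex, and let $u=w^*-w_1$ be the displacement from the initial point to the minimizer. Suppose that coordinate $i$ of each stochastic gradient is bounded by a known $L_i$. Their main theorem bounds the expected error of COCOB after $T$ steps by

$$
\tilde O\Big(\frac{\tau}{T}\sum_{i=1}^d\Big(L_i+|u_i|\sqrt{L_i\,\mathbb E[G_i+L_i]}\Big)\Big),\tag{1}
$$

where $G_i$ sums the absolute values of the gradients observed in coordinate $i$. (Their statement prints $\tau$ in the denominator. Their proof gives the form above.)

Later betting strategies replace $L_iG_i$ by a sum of squared gradients. If coordinate $i$ has smoothness constant $H_i$ and noise level $\sigma_i$, they yield

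$$
\tilde O\Big(\frac{\tau\sum_i\sigma_i|u_i|}{\sqrt T}+\frac{\tau\sum_iL_i(1+|u_i|)}{T}+\frac{\tau^2\sum_iH_iu_i^2}{T}\Big).\tag{2}
$$

To our knowledge, this is the best per-coordinate guarantee available for this class. Only its last term is quadratic in $u$. That term therefore dominates when the minimizer is far away, which is the case these methods are designed for.

In this paper we replace the last denominator of (2) by $T^{3/2}$ and show that this exponent is optimal. After reviewing earlier work (Section 2) and fixing the setting (Section 3), we reduce the problem to a game with two bets per round (Section 4). Section 5 gives a strategy for that game and the main theorem, and Section 6 gives the lower bound. The proofs are in the Appendix.

## 2 Related Work

The reduction of optimization to coin betting is due to Orabona and Pál (2016). Regret bounds in terms of squared gradients were obtained by Cutkosky and Orabona (2018) and refined by Mhammedi and Koolen (2020), Jacobsen and Cutkosky (2022), and Zhang et al. (2024). Applied per coordinate, they give (2) through the inequality $\sum_i(\nabla_iF)^2/H_i\le2(F-\min F)$. Carmon and Hinder (2024) show that bounds in expectation must pay a logarithmic factor for an unknown distance.

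For convex functions, acceleration can be derived from optimistic online learning (Cutkosky, 2019; Joulani et al., 2020). Kreisler et al. (2024) obtain nearly parameter-free acceleration in the Euclidean norm. Closest to our work, Martínez-Rubio and Orabona (2026) use betting to match the best accelerated rate among $k$ given norms with $\tilde O(T+k)$ exact gradients. Analyses of AdaGrad under per-coordinate smoothness involve $\|u\|_\infty^2\sum_iH_i$ and need a radius (Liu et al., 2024; Kovalev, 2025). Kunstner et al. (2023) compete with the best diagonal preconditioner within a factor of order $\sqrt d$. All these bounds on the optimality gap rely on convexity.

Weakly-quasi-convex functions (Hardt et al., 2018), also called quasar-convex, admit acceleration when the norm and $\tau$ are given (Hinder et al., 2020; Wang and Wibisono, 2023; Fu et al., 2023). If the $H_i$ were known, rescaling the coordinates would give a smoothness term $\tau^2\sum_iH_iu_i^2/T^2$. Without rescaling, the numerator is $\tau^2\max_iH_i\|u\|_2^2$, which can be arbitrarily larger.

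We borrow several tools:

- The two-step structure follows linear coupling (Allen-Zhu and Orecchia, 2017).
- The random interpolation is a form of continuized momentum (Even et al., 2021; Wang and Wibisono, 2023).
- Sampling a gradient along a step is as in Cutkosky et al. (2023).
- The potential is a mixture of the kind used by Koolen and van Erven (2015).
- Comparator-adaptive learning with movement costs appears in Zhang et al. (2022), and our schedule resembles step decay (Ge et al., 2019).

The convex case of our theorem uses a known cancellation by Bregman divergences (Joulani et al., 2020; Zhao et al., 2026; Martínez-Rubio and Orabona, 2026). Our main contributions are the rate without convexity, where that cancellation is unavailable, and the matching lower bound.

## 3 Definitions

Let $F:\mathbb R^d\to\mathbb R$ be differentiable or convex. In the convex case, $\nabla F$ is a fixed measurable selection of subgradients. Let $w^*$ be a minimizer and put $\Delta(x)=F(x)-F(w^*)$. We call $F$ *$\tau$-weakly-quasi-convex*, with $\tau\ge1$, if

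$$\Delta(x)\le\tau\langle\nabla F(x),x-w^*\rangle\quad\text{for all }x.$$

The case $\tau=1$ is *star-convexity*, and it includes all convex functions.

Queried at $x$, the oracle returns a negative stochastic gradient $g$. Conditionally on the past,

$$\mathbb E[g]=-\nabla F(x),\qquad |g_i|\le L_i,\qquad \operatorname{Var}(g_i)\le\sigma_i^2 .$$

Hence $F$ is $1$-Lipschitz in the norm $\|x\|_L=\sum_iL_i|x_i|$. On any segment, its directional derivative is given by $\nabla F$ almost everywhere.

We say that $F$ is *smooth on* $S\subseteq\{1,\dots,d\}$, with constants $H_i>0$, if for all $x$ and all $q$ supported on $S$,

$$|F(x+q)-F(x)-\langle\nabla F(x),q\rangle|\le\tfrac12\|q\|_H^2,\qquad \|q\|_H^2:=\sum_{i\in S}H_iq_i^2 .$$

We write $\|g\|_*^2=\sum_{i\in S}g_i^2/H_i$. Every function is smooth on $S=\emptyset$. The letter $C$ denotes universal constants.

## 4 Acceleration through Coin Betting

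Take $w_1=0$, so that $u=w^*$, and fix $c>0$. Each round consists of two moves.

First, the gambler chooses a bet $z_t$. We draw $U_t$ uniformly from $[0,1]$, move to $y_t=z_t+U_t^{\,c}(x_{t-1}-z_t)$, and obtain $m_t$ from the oracle at $y_t$. The function $\phi(U)=F(z_t+U^c(x_{t-1}-z_t))$ is absolutely continuous, and $U_t\phi'(U_t)=c\langle\nabla F(y_t),y_t-z_t\rangle$ almost surely. Integration by parts gives $\int_0^1\phi=\phi(1)-\int_0^1U\phi'(U)\,dU$. Together with weak quasi-convexity, this yields

$$
\begin{aligned}
\mathbb E\Delta(y_t)&=\mathbb E\Delta(x_{t-1})+c\,\mathbb E\langle m_t,y_t-z_t\rangle\\
&\le\mathbb E\Delta(x_{t-1})+c\,\mathbb E\langle m_t,u-z_t\rangle-\frac c\tau\,\mathbb E\Delta(y_t).
\end{aligned}\tag{3}
$$

Second, having seen $m_t$, the gambler chooses a bet $v_t$, and we move to $x_t=y_t+cv_t$. If $g_t$ is the answer of the oracle at a uniformly random point of this step, then

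$$\mathbb E\Delta(x_t)=\mathbb E\Delta(y_t)-c\,\mathbb E\langle g_t,v_t\rangle.\tag{4}$$

By (3) and (4), the error is small if the winnings $\sum_t(\langle m_t,z_t\rangle+\langle g_t,v_t\rangle)$ nearly reach $\sum_t\langle m_t,u\rangle$. The second bet wagers that $g_t$ will repeat $m_t$, so the shortfall depends only on the differences $g_t-m_t$.

These differences must be controlled in the norm $\|\cdot\|_*$, which the algorithm does not know. The key fact, proved in Lemma 3, is

$$\|\nabla F(x+p)-\nabla F(x)\|_*^2\le8\|p\|_L .\tag{5}$$

It holds for every valid $H$, and its right-hand side is known to the algorithm. We therefore design a gambler who can afford a fee of $2\|v_t\|_L/\sqrt n$ in each of $n$ rounds. The fees pay for the changes in the gradient.

## 5 The DOCOB Algorithm

Let $\pi_i$ be the uniform distribution on $[-\frac1{8L_i},\frac1{8L_i}]$.

> **Algorithm 1: DOuble COin Betting (DOCOB)**
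>
> Input: $L_1,\dots,L_d>0$; initial point $w_1$; integer $T\ge2$; $\epsilon>0$ (default $1$).
>
> Set $\hat w=w_1$ and $J=\lceil\log_2T\rceil$. For $j=J,J-1,\dots,1$, run the following stage.
>
> 1. Set $n=\lceil T/j^2\rceil$, $c=j^22^j/T$, $x_0=\hat w$, and $\theta_0=V_0=0$.
> 2. For $t=1,\dots,n$:
>    - Weights: $W_{t-1,i}(\eta)=\epsilon L_i\exp\big(\eta\theta_{t-1,i}-2\eta^2V_{t-1,i}-\frac{t-1}n\big)$.
>    - First bet: $z_{t,i}=w_{1,i}+\int\eta W_{t-1,i}\,d\pi_i$.
>    - Draw $U_t$ uniformly from $[0,1]$. Get $m_t$ at $y_t=z_t+U_t^{\,c}(x_{t-1}-z_t)$.
>    - Second bet: $v_{t,i}=2m_{t,i}\int\eta^2W_{t-1,i}\,d\pi_i$. Set $x_t=y_t+cv_t$.
>    - Get $g_t$ at a uniformly random point of $[y_t,x_t]$, and $h_t$ at $x_t$.
>    - Set $\theta_t=\theta_{t-1}+m_t$ and $V_{t,i}=V_{t-1,i}+\max\{(g_{t,i}-m_{t,i})^2,(h_{t,i}-m_{t,i})^2\}$.
> 3. Set $\hat w=y_I$, with $I$ uniform in $\{1,\dots,n\}$.
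>
> Return $\hat w$.

The algorithm makes at most $9T$ oracle calls. The integrals have closed forms in terms of the error function, so a round takes $O(d)$ operations. The query $h_t$ is needed only for the faster convex rate. Decreasing $c$ from stage to stage removes the need to know $\tau$.

Let $V_i$ be the sum of $V_{n,i}$ over the stages, and put

$$u=w^*-w_1,\qquad \ell_i=\ln\Big(e+\frac{144\,T|u_i|}{\epsilon}\Big),\qquad\bar\tau=\tau(1+\ln\tau)^2 .$$

**Theorem 1.** *Let $F$ be $\tau$-weakly-quasi-convex and smooth on $S$ with constants $H_i$. Define*

$$a=\sum_{i\in S}H_iu_i^2\ell_i,\qquad b=\sum_{i=1}^dL_i(\epsilon+|u_i|\ell_i).$$

*Then DOCOB satisfies*

$$
\mathbb E\Delta(\hat w)\le C\bar\tau\left(\sum_{i\notin S}\frac{|u_i|\sqrt{\ell_i\,\mathbb EV_i}}{T}+\sum_{i\in S}\frac{\sigma_i|u_i|\sqrt{\ell_i}}{\sqrt T}+\frac bT+\frac{\bar\tau\,a}{T^{3/2}}\right).
$$

*If $F$ is convex, the bound holds with $\bar\tau=1$ and with $T^2$ in place of $T^{3/2}$.*

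The algorithm does not use $S$ or $H$, so the bound holds for the best choice of both. Taking $S=\emptyset$ assumes no smoothness and recovers (1) up to logarithms, because $V_i\le2L_iG_i$. Taking $S=\{1,\dots,d\}$ divides the last term of (2) by $\sqrt T$. A coordinate with $u_i=0$ costs only $C\bar\tau\epsilon L_i/T$, however rough or noisy it is.

Inflating the inputs $L_i$ trades the last two terms against each other. A few approximate function values are enough to select the best trade-off.

**Corollary 1.** *In the setting of Theorem 1, let $S=\{1,\dots,d\}$, and suppose that $F$ can be evaluated with error at most $\delta$. Run DOCOB with inputs $\lambda L_i$ for $\lambda=1,2,4,\dots,2^J$. Among the outputs and $w_1$, let $\hat w$ have the smallest measured value. Then*

$$
\mathbb E\Delta(\hat w)\le2\delta+C\bar\tau\left(\sum_i\frac{\sigma_i|u_i|\sqrt{\ell_i}}{\sqrt T}+\frac bT+\frac{\sqrt{\bar\tau\,ab}}{T^{5/4}}\right).
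$$

## 6 Optimality of the Exponents

With known $H$, star-convex functions admit the same accelerated rate as convex ones. The next theorem shows that this fails when $H$ is unknown.

**Theorem 2.** *Let $1\le k\le m$ be integers with $N=km\ge C$. Let $d=N^{64}$ and $w_1=0$. For every randomized algorithm making fewer than $N$ oracle calls, there are a star-convex $F$, smooth on all coordinates, and an oracle such that*

$$L_i=19k,\qquad\sigma_i=\frac1N,\qquad\|u\|_1\le C\sqrt N,\qquad\sum_iH_iu_i^2\le\frac{CN^2\ln N}{k},$$

*and the expected error of the algorithm is at least $1/4$. This holds even if each call also returns the value of $F$ with error at most $1/N$. For $k=1$, the function is convex.*

To compare with Theorem 1, set $\epsilon=1/\sum_iL_i$ and $T\asymp N$. The instances have a negligible noise term, $a=\tilde O(N^2/k)$, and $b=\tilde O(k\sqrt N)$.

For $\gamma\in(0,1)$, take $k\asymp N^{(1-\gamma)/2}$. Then both $b/T$ and $a/T^{3/2+\gamma}$ are $\tilde O(N^{-\gamma/2})$, while the error is at least $1/4$. So no algorithm satisfies Theorem 1 with an exponent above $3/2$, even with extra factors polylogarithmic in $dT$. Taking $k=1$ shows in the same way that the convex exponent $2$ is optimal.

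Moreover, $ab=\tilde O(N^{5/2})$ for every $k$, which matches Corollary 1. The table gives the resulting numbers of oracle calls up to logarithms. It assumes constant $\tau$ and negligible noise, and it measures $a$ and $b$ in units of the target error.

| Result | Oracle calls |
|---|---|
| COCOB, bound (1) with $G_i\le L_iT$ | $b^2$ |
| Later betting strategies, bounds (1) and (2) | $\min\{b^2,\ a+b\}$ |
| Theorem 1 | $\min\{b^2,\ a^{2/3}+b\}$ |
| Theorem 1 and Corollary 1 | $\min\{b^2,\ (ab)^{2/5}+b\}$ |
| Lower bound, for $a\ge b^{3/2}$ | $\min\{b^2,\ (ab)^{2/5}\}$ |

The last two rows agree for all $a\ge b^{3/2}$. This is exactly the range in which the smoothness term $(ab)^{2/5}$ dominates $b$.

The construction starts from a smoothed maximum of shifted random linear forms (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020). Large queries are handled by saturation and a penalty, in the spirit of Carmon et al. (2020). The new step replaces a soft maximum $f(y+z)$ by

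$$kf(y+z/k)-(k-1)f(y),$$

where $z$ is the contribution of a small hidden set of coordinates. The two expressions agree to first order at $z=0$, so the set stays hidden. The second expression, however, is $k$ times smoother in $z$.

## 7 Summary and Future Work

With unknown per-coordinate smoothness, weakly-quasi-convex functions can still be accelerated, but by less than convex functions. The optimal exponents are $3/2$ and $2$, respectively.

We have not shown that the dependence on $\tau$ or the logarithmic factors are optimal. We do not know whether Corollary 1 can be achieved without function values. Unlike the update of COCOB, our schedule uses $T$, and we have not evaluated the algorithm empirically.

## Appendix A: Proof of Theorem 1

By translation, assume $w_1=0$. We start with four lemmas about a single stage, for which $n\le T$. Define the potential $\Phi_{t,i}=\int W_{t,i}\,d\pi_i$, so that $\Phi_{0,i}=\epsilon L_i$. The first two lemmas concern one coordinate, whose index we omit.

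**Lemma 1.** *For either choice of $g\in\{g_t,h_t\}$,*

$$\Phi_t-\Phi_{t-1}\le m_tz_t+gv_t-\frac{2L|v_t|}{\sqrt n}.$$

*Proof.* Fix $|\eta|\le\frac1{8L}$, and set

$$p=\eta m_t,\qquad q=|\eta|\max\{|g_t-m_t|,|h_t-m_t|\},\qquad\xi=p-2q^2 .$$

Then $|p|\le\frac18$, $q\le\frac14$, and $\xi\in[-\frac14,\frac18]$. On this interval, $e^\xi\le1+\xi+\frac35\xi^2$. We also have

$$\xi^2\le(|p|+q/2)^2\le\tfrac54(p^2+q^2),\qquad 2\eta^2m_tg\ge2p^2-2|p|q\ge p^2-q^2.$$

Therefore

$$e^\xi\le1+p+\tfrac34p^2-\tfrac54q^2\le1+p+2\eta^2m_tg-\tfrac14p^2 .$$

Since $e^\xi\ge\frac12$ and $1-e^{-1/n}\ge\frac1{2n}$, we have $e^{\xi-1/n}\le e^\xi-\frac1{4n}$. Moreover,

$$\frac{p^2}4+\frac1{4n}\ge\frac{|p|}{2\sqrt n}\ge\frac{4L\eta^2|m_t|}{\sqrt n}.$$

Hence $e^{\xi-1/n}\le1+\eta m_t+2\eta^2m_tg-4L\eta^2|m_t|/\sqrt n$. Multiply by $W_{t-1}(\eta)$ and integrate, using $W_t=W_{t-1}e^{\xi-1/n}$. ∎

**Lemma 2.** *For $0\le t\le n$, we have $u\theta_t-\frac12\Phi_t\le|u|\big(\sqrt{32\ell V_t}+16L\ell\big)$.*

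*Proof.* The potential is positive and even in $\theta_t$, so we may assume $u>0$ and $\theta_t\ge0$. Define $\eta_0>0$ by $\eta_0^{-2}=64L^2+2V_t/\ell$. The interval $[\eta_0/2,\eta_0]$ has mass $2L\eta_0$ under $\pi$, so

$$\tfrac12\Phi_t\ge\epsilon L^2\eta_0\exp\big(\eta_0\theta_t/2-2\eta_0^2V_t-1\big).$$

Using $\max_\theta(u\theta-\beta e^{\alpha\theta})=\frac u\alpha(\ln\frac u{\alpha\beta}-1)$, we obtain

$$u\theta_t-\tfrac12\Phi_t\le4u\eta_0V_t+\frac{2u}{\eta_0}\ln\frac{2u}{\epsilon L^2\eta_0^2}.$$

Since $V_t\le4TL^2$ and $\ell\ge1$, we have $\eta_0^{-2}\le72TL^2$, and the logarithm is at most $\ell$. To finish, use $\eta_0V_t\le\sqrt{\ell V_t/2}$ and $1/\eta_0\le8L+\sqrt{2V_t/\ell}$. ∎

**Lemma 3.** *Inequality (5) holds for all $x,p\in\mathbb R^d$. If $F$ is convex, let $D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Then, for every $x'\in[y,x]$,*

$$\|\nabla F(x')-\nabla F(y)\|_*^2\le2D(y,x).\tag{6}$$

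*Proof.* Let $q$ be supported on $S$. Smoothness at $x$ and at $x+p$ gives

$$
\begin{aligned}
\langle\nabla F(x+p)-\nabla F(x),q\rangle-\|q\|_H^2&\le[F(x+q+p)-F(x+q)]-[F(x+p)-F(x)]\\&\le2\|p\|_L .
\end{aligned}
$$

The maximum of the left side over $q$ is $\frac14\|\nabla F(x+p)-\nabla F(x)\|_*^2$. This proves (5).

For convex $F$,

$$F(x')+\langle\nabla F(x'),y+q-x'\rangle\le F(y+q)\le F(y)+\langle\nabla F(y),q\rangle+\tfrac12\|q\|_H^2 .$$

Optimizing over $q$ gives $\|\nabla F(x')-\nabla F(y)\|_*^2\le2D(y,x')$. Finally, monotonicity of subgradients gives

$$D(y,x)-D(y,x')=D(x',x)+\langle\nabla F(x)-\nabla F(x'),x'-y\rangle\ge0.\qquad∎$$

**Lemma 4.** *A stage started at a fixed point $x_0$ satisfies*

$$\mathbb E\Delta(y_I)\le\min\Big\{1,\frac\tau{cn}\Big\}\big(\Delta(x_0)+cR+192\,c^2a\sqrt n\big),$$

*where*

$$R=17b+\sum_{i\notin S}|u_i|\sqrt{32\ell_i\,\mathbb EV_{n,i}}+20\sum_{i\in S}\sigma_i|u_i|\sqrt{n\ell_i}.$$

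*If $F$ is convex, $192\,c^2a\sqrt n$ can be replaced by $96\,c^2a$.*

*Proof.* Fix $t\le n$, and define

$$X_t=\mathbb E\Delta(y_t)+\frac c\tau\sum_{s\le t}\mathbb E\Delta(y_s),\qquad M=\sum_{s<t}\mathbb E\|v_s\|_L .$$

Summing (3) over $s\le t$ and (4) over $s<t$ gives

$$X_t\le\Delta(x_0)+c\,\mathbb E\Big[\langle\theta_{t-1},u\rangle+\langle m_t,u-z_t\rangle-\sum_{s<t}\big(\langle m_s,z_s\rangle+\langle g_s,v_s\rangle\big)\Big].$$

Apply Lemma 1 to the last sum, and note that $m_{t,i}(u_i-z_{t,i})\le L_i|u_i|+\Phi_{t-1,i}/8$. Lemma 2 and Jensen's inequality then give

$$X_t\le\Delta(x_0)+17cb+c\sum_i|u_i|\sqrt{32\ell_i\,\mathbb EV_{t-1,i}}-\frac{2cM}{\sqrt n}.$$

Let $x'_s$ be the point at which $g_s$ is obtained, and put

$$Q_i=\sum_{s<t}\mathbb E\big[(\nabla_iF(x'_s)-\nabla_iF(y_s))^2+(\nabla_iF(x_s)-\nabla_iF(y_s))^2\big],\qquad Q=\sum_{i\in S}\frac{Q_i}{H_i}.$$

Each of $g_{s,i}-m_{s,i}$ and $h_{s,i}-m_{s,i}$ is a gradient difference plus two noise terms. Hence $\mathbb EV_{t-1,i}\le3Q_i+12n\sigma_i^2$. Using this for $i\in S$, together with the Cauchy–Schwarz inequality, we get

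$$X_t\le\Delta(x_0)+cR+c\sqrt{96aQ}-\frac{2cM}{\sqrt n}.\tag{7}$$

By (5), $Q\le16cM$. The last two terms of (7) are therefore at most

$$c\,\max_{M\ge0}\Big(\sqrt{1536\,caM}-\frac{2M}{\sqrt n}\Big)=192\,c^2a\sqrt n .$$

If $F$ is convex, replace (4) by the identity

$$\mathbb E\Delta(x_s)=\mathbb E\Delta(y_s)-c\,\mathbb E\langle h_s,v_s\rangle-\mathbb ED(y_s,x_s),$$

and use Lemma 1 with $g=h_s$. This subtracts $\bar D=\sum_{s<t}\mathbb ED(y_s,x_s)$ from the right side of (7). By (6), $Q\le4\bar D$, and $c\sqrt{384a\bar D}-\bar D\le96\,c^2a$.

In both cases the resulting bound on $X_t$ does not depend on $t$. Since $\Delta\ge0$, we have both $\mathbb E\Delta(y_I)\le\max_tX_t$ and $\mathbb E\Delta(y_I)\le\frac\tau{cn}X_n$. ∎

*Proof of Theorem 1.* Let $c_j=j^22^j/T$, and let $E_j$ be the expected error after stage $j$. Put $E_{J+1}=\Delta(w_1)\le\|u\|_L\le b$. Let $\bar R$ be $R$ with $V_i$ in place of $V_{n,i}$ and $T$ in place of $n$.

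In stage $j$ we have $cn\ge2^j$. Apply Lemma 4 conditionally on the earlier stages, and then Jensen's inequality, to get

$$E_j\le\rho_j\big(E_{j+1}+c_j\bar R+192\,c_j^2a\sqrt T\big),\qquad\rho_j=\min\{1,\tau2^{-j}\}.$$

Unrolling, and using $\rho_J\le\tau/T$, gives

$$E_1\le\frac{\tau b}T+\sum_{j=1}^J\rho_1\cdots\rho_j\big(c_j\bar R+192\,c_j^2a\sqrt T\big).$$

Let $j_0=\lceil\log_2\tau\rceil+1$, so that $c_{j_0}\le C\bar\tau/T$. For $j\le j_0$ we have $c_j\le2^{j-j_0}c_{j_0}$. For $j=j_0+r$ we have $c_j\le8^rc_{j_0}$ and $\rho_1\cdots\rho_j\le2^{-r(r+1)/2}$. Thus

$$\sum_j\rho_1\cdots\rho_j\,c_j^p\le C(\bar\tau/T)^p\qquad(p=1,2),$$

which proves the first claim. In the convex case, the factor $\sqrt T$ multiplying $a$ is absent. ∎

*Proof of Corollary 1.* With inputs $\lambda L_i$, the quantity $b$ becomes $\lambda b$, and the last term of (7) becomes $-2\lambda cM/\sqrt n$. Inequality (5) still holds with the original $L$. So Theorem 1 holds with $(a/\lambda,\lambda b)$ in place of $(a,b)$.

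Its last two terms are equal at $\lambda^*=\sqrt{\bar\tau a/(b\sqrt T)}$, where both equal $\sqrt{\bar\tau ab}/T^{5/4}$. There are three cases.

- If $\lambda^*<1$, the run with $\lambda=1$ meets the bound.
- If $1\le\lambda^*\le T$, some run has $\lambda$ within a factor $2$ of $\lambda^*$.
- If $\lambda^*>T$, then $\Delta(w_1)\le b\le\lambda^*b/T$, so $w_1$ meets the bound.

The selected point is always within $2\delta$ of the best candidate. ∎

## Appendix B: Proof of Theorem 2

Notation in this appendix is local, and $N$ is assumed large enough throughout. Note that $k^2\le N$.

**Soft maxima.** Let $\operatorname{smax}_\mu(s)=\mu\ln\sum_{j=1}^ne^{s_j/\mu}$. Its gradient $p$ is a probability vector, whose entries we call weights. We use the following standard facts.

- We have $\langle p,s\rangle\le\max_js_j\le\operatorname{smax}_\mu(s)\le\langle p,s\rangle+\mu\ln n$.
- The second derivative in direction $e$ lies in $[0,\|e\|_\infty^2/\mu]$. The third derivative has norm $O(\mu^{-2})$ with respect to $\|\cdot\|_\infty$. Both are rescaled cumulants under $p$.
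- An argument lying $\beta$ below another has weight at most $e^{-\beta/\mu}$.
- Deleting arguments of total weight $\alpha\le\frac12$ changes the value by at most $2\mu\alpha$, and the weights by $2\alpha$ in $\ell_1$.

**The construction.** Set

$$M=N^{12},\qquad r=N^{-8},\qquad\mu=\frac1{80N\ln N},\qquad\nu=k\mu .$$

Choose $A\in\{\pm1\}^{N\times d}$ and a set $K$ of $M$ coordinates, uniformly and independently. A subscript $K$ on a vector sets its entries outside $K$ to zero. For $x\in\mathbb R^d$, define

$$\omega_i=\tanh(x_i/r),\qquad\Theta=\|\omega\|_2^2,\qquad P=r\sum_i\ln\cosh(x_i/r),$$

$$s=rA\omega,\qquad z=rA\omega_K,\qquad y=s-z .$$

Split $\{1,\dots,N\}$ into $k$ consecutive groups of size $m$, and let $\gamma(j)\in\{1,\dots,k\}$ be the group of $j$. Define the offsets $o_j=j/N+\gamma(j)/k\in(0,2]$, and

$$f_\gamma(s)=\operatorname{smax}_\mu\big((s_j-o_j)_{\gamma(j)=\gamma}\big),\qquad\Gamma_\gamma=kf_\gamma(y+z/k)-(k-1)f_\gamma(y),$$

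$$\Psi=16kP+\operatorname{smax}_\nu\big(P-8,\ (2s_j-8)_{j\le N},\ (\Gamma_\gamma)_{\gamma\le k}\big).$$

We call the arguments of the outer soft maximum *pieces*.

Let $\rho$ vanish on $(-\infty,0]$, with $\rho'(\xi)=3\xi^2-2\xi^3$ on $[0,1]$ and $\rho(\xi)=\xi-\frac12$ for $\xi\ge1$. It is convex and $C^2$, with $0\le\rho'\le1$ and $\rho''\le\frac32$. The objective and its intended minimizer are

$$F=\rho(\Psi+4),\qquad u=-\frac9M(A^\top\mathbf 1)_K .$$

The oracle returns $(F(x),-\nabla F(x))$ with independent noise added to each entry. The noise has density $N\cos^2(\pi N\xi/2)$ on $[-1/N,1/N]$.

Each $(Au)_j$ has mean $-9$ and variance at most $81N/M$. By Chebyshev's inequality, with probability $1-O(1/N)$,

$$-10\le(Au)_j\le-8\quad\text{for all }j.\tag{8}$$

On this event, $\|u\|_2^2=-\frac9M\mathbf 1^\top Au\le90N/M$, and so $\|u\|_1\le\sqrt{90N}$. Also, $\|u\|_\infty\le9N/M\le r$.

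**Lemma 5.** *On the event (8), $F(u)=0=\min F$, the function $F$ is star-convex with respect to $u$, and $|\nabla_iF|\le18k$. If $k=1$, then $F$ is convex.*

*Proof.* Write $\mathcal DE=\langle\nabla E(x),x-u\rangle$. For a scalar $\xi$ and $\omega=\tanh\xi$,

$$\ln\cosh\xi\ge\tfrac12\omega^2,\qquad\xi\omega-\ln\cosh\xi\ge\tfrac12\omega^2,\qquad|\omega-\xi(1-\omega^2)|\le\omega^2 .\tag{9}$$

By symmetry it suffices to check these for $\xi\ge0$. The first two follow by comparing derivatives, and the third from $\omega\le\xi\le\sinh\xi\cosh\xi$.

Since $\nabla P=\omega$ and $\langle\omega,u\rangle\le r\Theta/4+\|u\|_2^2/r$, the second inequality of (9) gives

$$\mathcal DP\ge P+\frac{r\Theta}4-\frac1{16k}.\tag{10}$$

Every piece $E$ other than $P-8$ is a function of $(y,z)$. With $p=\nabla f_\gamma(y)$ and $q=\nabla f_\gamma(y+z/k)$, we have

$$\nabla_y\Gamma_\gamma=kq-(k-1)p,\qquad\nabla_z\Gamma_\gamma=q .$$

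For all these pieces, $\partial E/\partial x_i=e_i(1-\omega_i^2)$ with $|e_i|\le2k$. Here $e_i=(A^\top\nabla_zE)_i$ for $i\in K$, and $e_i=(A^\top\nabla_yE)_i$ otherwise. In particular, $|\nabla_iF|\le16k+2k$.

By (9) and $|u_i|\le r$, the number $(1-\omega_i^2)(x_i-u_i)$ is within $2r\omega_i^2$ of $r\omega_i-u_i$. Hence

$$\mathcal DE\ge\langle\nabla_yE,y\rangle+\langle\nabla_zE,z-Au\rangle-4kr\Theta .$$

For $E=\Gamma_\gamma$,

$$
\begin{aligned}
\langle\nabla_yE,y\rangle+\langle\nabla_zE,z\rangle&=k\langle q,y+z/k\rangle-(k-1)\langle p,y\rangle\\
&\ge\Gamma_\gamma-k\mu\ln m+\langle p,o\rangle+k\langle q-p,o\rangle\ \ge\ \Gamma_\gamma-2,
\end{aligned}
$$

because the offsets within a group differ by at most $1/k$. With (8), this gives

$$\mathcal DE\ge E+6-4kr\Theta .$$

The same inequality holds for $E=2s_j-8$ by (8), and for $E=P-8$ by (10).

Average this inequality with the outer weights, use $\nu\ln(2N+1)\le1$, and add $16k$ times (10). The result is $\mathcal D\Psi\ge\Psi+4$. At $x=u$ it gives $\Psi(u)+4\le0$, so $F(u)=0$. At any $x$, convexity of $\rho$ gives

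$$\mathcal DF\ge(\Psi+4)\,\rho'(\Psi+4)\ge F .$$

If $k=1$, then $\Gamma_1=f_1(s)$. Moving $16P$ inside both soft maxima expresses $\Psi$ as a convex nondecreasing function of $17P$, $2s_j+16P$ and $s_j+16P$. These functions are separable in $x$, and their second derivatives are at least $12(1-\omega_i^2)/r\ge0$. So $F$ is convex. ∎

**Lemma 6.** *On the event (8), $F$ is smooth on all coordinates, with constants satisfying $\sum_iH_iu_i^2\le CN^2\ln N/k$.*

*Proof.* Let dots denote derivatives along a Euclidean unit vector supported on $K$. In such a direction $y$ is constant, and

$$\|\dot z\|_\infty\le\sqrt M,\qquad\|\ddot z\|_\infty\le2/r,\qquad|\dot P|\le\min\{\sqrt M,\sqrt\Theta\},\qquad0\le\ddot P\le1/r .$$

So every piece satisfies $|\dot E|\le2\sqrt M$ and $|\ddot E|\le M/\nu+4/r$. It follows that

$$|\ddot\Psi|\le\frac{5M}\nu+\frac{16k+4}r\le\frac{6M}\nu .$$

Wherever $\rho''(\Psi+4)\ne0$, we have $P-8\le\Psi\le-3$. Then $\Theta\le10/r$ by (9), and $|\dot\Psi|\le16k\sqrt{10/r}+2\sqrt M\le3\sqrt M$. Therefore $|\ddot F|\le h:=7M/\nu$ everywhere.

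All the building blocks of $F$ have bounded first and second derivatives. So $\nabla^2F$ has operator norm at most some finite $h'$. By Young's inequality, every vector $e$ satisfies

$$|e^\top\nabla^2F\,e|\le2h\|e_K\|_2^2+(h'+h'^2/h)\,\|e-e_K\|_2^2 .$$

Take $H_i=2h$ on $K$, and $H_i=h'+h'^2/h$ elsewhere. Since $u$ is supported on $K$, we get $\sum_iH_iu_i^2\le1260N/\nu$. ∎

For $t\le N$, define $\Psi_t$ from $\Psi$ in two steps. First replace each $\Gamma_\gamma$ by $f_\gamma(s)$. Then delete every occurrence of an index $j>t$, dropping groups that become empty. The function $\Psi_t$ depends only on the first $t$ rows of $A$, and not on $K$.

Call a point $x$ *$t$-typical* if

$$|s_j|\le N^2r\sqrt\Theta\ \text{ for all }j\ge t,\qquad\text{and}\qquad\|\omega_K\|_2^2\le N^2M\Theta/d .$$

**Lemma 7.** *At a $t$-typical point, $\Psi\ge-3$ and $|\Psi-\Psi_t|+\|\nabla\Psi-\nabla\Psi_t\|_2=O(N^{-6})$.*

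*Proof.* By (9), $r\sqrt\Theta\le N^{-4}\sqrt{2P}$. Typicality therefore gives

$$|s_j|\le N^{-2}\sqrt{2P}\quad(j\ge t),\qquad\|z\|_\infty\le r\sqrt M\,\|\omega_K\|_2\le N^{-23}\sqrt{2P}.$$

The gradient of every piece of $\Psi$ or $\Psi_t$ has Euclidean norm at most $2k\sqrt d\le N^{33}$.

*Case 1: $P\ge50$.* Here $\Psi\ge P-8\ge-3$. Also $\|z\|_\infty\le P/100$, and $|s_j|\le P/100$ for $j\ge t$. So the pieces $2s_j-8$ with $j>t$ lie at least $1$ below $P-8$.

Let $s^*=\max_js_j$. Since $|\Gamma_\gamma-f_\gamma(s)|\le2\|z\|_\infty$, every group piece of $\Psi$ or $\Psi_t$ is at most $s^*+1+P/50$. This lies at least $1$ below

$$\max\{P-8,\,2s^*-8\}\ge s^*+P/2-8 .$$

Thus the largest piece is common to $\Psi$ and $\Psi_t$, and each piece that is not common has weight at most $e^{-1/\nu}\le N^{-80}$. Deleting those pieces from both functions proves the claim.

*Case 2: $P<50$.* Now $|s_j|\le\frac1{4N}$ for $j\ge t$, and $\|z\|_\infty\le10N^{-23}$. Hence

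$$\Psi\ge\Gamma_{\gamma(t)}\ge s_t-o_t-2\|z\|_\infty\ge-3 .$$

Consider first the replacement of $\Gamma_\gamma$ by $f_\gamma(s)$. Their difference $R(y,z)$ satisfies $R(y,0)=0$ and $\nabla_zR(y,0)=0$ for all $y$. Taylor's theorem and $1/\mu\le N^2$ give

$$|R|+\|\nabla_yR\|_1=O(\|z\|_\infty^2/\mu^2)=O(N^{-42}),\qquad\|\nabla_zR\|_1=O(\|z\|_\infty/\mu)=O(N^{-21}).$$

Consequently,

$$\|\nabla_xR\|_2\le\sqrt d\,\|\nabla_yR\|_1+\sqrt M\,\|\nabla_zR\|_1=O(N^{-10}).$$

The outer weights change by $O(N^{-42}/\nu)=O(N^{-40})$ in $\ell_1$. So the replacement changes the value and the gradient of $\Psi$ by $O(N^{-7})$.

Next, delete the indices $j>t$ in the group of $t$. They satisfy $s_j-o_j\le s_t-o_t-\frac1{2N}$, so their total inner weight is at most $Ne^{-1/(2N\mu)}=N^{-39}$. The deletion changes that piece by $O(\mu N^{-39})$, its gradient by $O(N^{-39}\sqrt d)$, and the outer weights by $O(N^{-39})$. The total effect is $O(N^{-6})$.

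Finally, consider the later groups and the pieces $2s_j-8$ with $j>t$. Since $\mu\ln m\le\frac1{2N}$, all of them are at most $s_t-o_t-1/k$. The piece containing $t$ is at least $s_t-o_t$. Each therefore has outer weight at most $e^{-1/(k\nu)}\le N^{-80}$, where we used $k^2\le N$. Deleting them has effect $O(N^{-46})$. ∎

*Proof of Theorem 2.* We may assume that the algorithm queries $x_1,\dots,x_{N-1}$ and outputs $x_N$.

Consider an ideal run, in which query $t$ is answered with $\Psi_t+\frac72$ in place of $F$, using the same noise distribution. In this run, $x_t$ is independent of $K$ and of rows $t,\dots,N$ of $A$. Conditionally on $x_t$,

$$\mathbb E s_j^2=r^2\Theta\quad(j\ge t),\qquad\mathbb E\|\omega_K\|_2^2=M\Theta/d .$$

By Markov's inequality and a union bound, every $x_t$ is $t$-typical with probability $1-O(1/N)$.

At a $t$-typical point, Lemma 7 gives $F=\Psi+\frac72\ge\frac12$ and $\nabla F=\nabla\Psi$. So the means of the real and ideal answers differ by a vector $e$ with $\|e\|_2=O(N^{-6})$.

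The square root of the noise density has a derivative of $L^2$ norm $\pi N/2$. Squared Hellinger distance is subadditive over independent entries. Hence the total variation distance between the two answers is at most $\frac{\pi N}2\|e\|_2=O(N^{-5})$.

Run the real and ideal interactions with the same $A$, $K$ and internal randomness, and couple the answers maximally as long as the histories agree. With probability $1-O(1/N)$, all ideal points are typical, the two runs coincide, and (8) holds. On this event the real output satisfies $F(x_N)\ge\frac12$.

By averaging, some fixed pair $(A,K)$ satisfying (8) has $\Pr(F(x_N)\ge\frac12)\ge\frac12$. For this pair $\min F=0$, so the expected error is at least $\frac14$. Lemmas 5 and 6, the bound $\|u\|_1\le\sqrt{90N}$, and the noise bound $1/N$ give the remaining properties. ∎
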